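# The critical contraction constant for viscosity approximation with Bregman distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the viscosity approximation theorem of Aoyama and Kohsaka extends to a reflexive Banach space $E$ of dimension at least two. Quasinonexpansiveness and averaging are defined by a supercoercive function $\psi$ that is uniformly convex and uniformly smooth on bounded sets. We identify a critical contraction constant $\theta_\psi$. Below it, every bounded orbit converges strongly to the unique solution. Above it, the limit can depend on the initial point, and under a second-order regularity assumption an orbit can fail to converge weakly. We prove that $\theta_\psi\le 2/d(E)$, where $d(E)$ is the Banach–Mazur distance to a Hilbert space, and that $\theta_\psi=1$ only in the original Hilbert space setting. For $\ell^p$ with $1<p<\infty$, $p\ne2$, and $\psi=\|\cdot\|^q/q$ with $q>1$, we construct affine contractions with arbitrarily small constants for which the solution is unique, yet the process diverges for all admissible step sizes and all initial points outside a subspace of codimension two.

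**MSC:** 47H09; 47J25; 46C15

**Keywords:** viscosity approximation method; quasinonexpansive mapping; Bregman projection; characterization of Hilbert space

## 1 Introduction

Let $E$ be a reflexive Banach space, $\psi$ a convex function on $E$ whose gradient $G$ is a bijection onto $E^*$, and $\Pi_C$ the Bregman projection onto a closed convex set $C$. We ask for which $\theta$ the process

$$x_{n+1}=\Pi_C\,G^{-1}\bigl(\alpha_nGf_n(x_n)+(1-\alpha_n)GS_nx_n\bigr),\qquad x_1\in C,\tag{1.1}$$

must converge. Here $f_n$ is a $\theta$-contraction in the norm and $S_n$ is quasinonexpansive for the Bregman distance of $\psi$. In a Hilbert space with $\psi=\|\cdot\|^2/2$, this is the process $x_{n+1}=\alpha_nf_n(x_n)+(1-\alpha_n)S_nx_n$ of Aoyama and Kohsaka [1], whose theorem allows every $\theta<1$.

Our standing assumptions on $\psi$ are given in Section 2. In Section 3, we show that the conclusion of [1, Theorem 3.1] holds for bounded orbits when $\theta$ is below a constant $\theta_\psi$, and fails when $\theta$ is above it. In Section 4, we show that $\theta_\psi=0$ for every $\psi$ unless $E$ is isomorphic to a Hilbert space, and that the full range $\theta<1$ occurs only in the setting of [1]. In Section 5, we construct an example in $\ell^p$ in which the solution is unique and no admissible choice of step sizes gives convergence from generic initial points.

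The viscosity method goes back to Moudafi [2]. The technique of [1] comes from Aoyama, Kimura and Kohsaka [3], who proved convergence of (1.1) in Banach spaces for $\psi=\|\cdot\|^2/2$ and a constant mapping $f_n\equiv u$. This Halpern case, $\theta=0$, is also known for general Bregman distances [4], with rates of metastability [5]. For mappings that are nonexpansive in the norm, Xu [6] allowed every $\theta<1$ in uniformly smooth spaces, and Suzuki [7] and Aoyama and Kimura [8] deduced viscosity convergence from Halpern convergence. One might therefore expect a common generalization of [1] and [3]. Our results show that the direct one, (1.1), fails in $\ell^p$, $p\neq2$, for every $\theta>0$.

A sufficient restriction on the contraction constant appears in Piątek's work on CAT($\kappa$) spaces [9]. Continuity estimates for Bregman projections are given by Alber [10] and Kostecki [11]. We know of no earlier determination of the critical constant for (1.1).

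## 2 Preliminaries

In what follows, $E$ is a real reflexive Banach space with $\dim E\ge2$. For a Fréchet differentiable convex function $\psi:E\to\mathbb R$, put $G=\nabla\psi$ and

$$D(x,y)=\psi(x)-\psi(y)-\langle x-y,Gy\rangle .$$

We call $\psi$ a *kernel* if:

- (K1) $\psi(x)/\|x\|\to\infty$ as $\|x\|\to\infty$;
- (K2) $G$ is uniformly continuous on bounded sets;
- (K3) $x_n-y_n\to0$ whenever $\{x_n\}$, $\{y_n\}$ are bounded and $D(x_n,y_n)\to0$.

If $E$ is uniformly convex and uniformly smooth, then $\|\cdot\|^q/q$ is a kernel for each $q>1$; see [12]. From now on, $\psi$ is a kernel. Direct computation gives

$$D(x,y)+D(y,x)=\langle x-y,Gx-Gy\rangle,\tag{2.1}$$

$$D(w,z)+D(z,y)=D(w,y)+\langle z-w,Gz-Gy\rangle.\tag{2.2}$$

The function $\psi$ is strictly convex by (K3), and the following standard facts hold.

- (P1) $G$ is a bijection onto $E^*$, and $\psi$, $G$, $G^{-1}$ are bounded on bounded sets.
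- (P2) For bounded sequences, $x_n-y_n\to0$ if and only if $Gx_n-Gy_n\to0$.
- (P3) Each set $\{y:D(w,y)\le B\}$ is bounded.

Indeed, (P1) follows from (K1), (K2), reflexivity, and $\psi(x)-\psi(0)\le\|x\|\|Gx\|$. Fact (P2) follows from (K2), (K3), and (2.1). For (P3), use (P1) and $\langle h,Gy\rangle\le D(w,y)+\psi(w+h)-\psi(w)$ with $\|h\|\le1$.

For a nonempty closed convex set $K$, the *Bregman projection* $\Pi_Kx$ is the unique minimizer of $D(\cdot,x)$ on $K$. It is the unique $z\in K$ with

$$\langle y-z,Gx-Gz\rangle\le0\quad(y\in K).\tag{2.3}$$

By (2.2),

$$D(y,\Pi_Kx)+D(\Pi_Kx,x)\le D(y,x)\quad(y\in K).\tag{2.4}$$

For a line $L=w+\mathbb Re$, the function $t\mapsto\langle e,G(w+te)\rangle$ is continuous and strictly increasing, and

$$\Pi_Lx=w+te\iff\langle e,G(w+te)\rangle=\langle e,Gx\rangle.\tag{2.5}$$

We define

$$\Lambda=\sup\left\{\frac{\|\Pi_Lx-\Pi_Ly\|}{\|x-y\|}:L\text{ is a line},\ x\ne y\right\}\in[1,\infty],\qquad\theta_\psi=\frac1\Lambda .$$

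For instance, if $G$ is $\kappa$-strongly monotone and $\eta$-Lipschitz, then (2.5) gives $\theta_\psi\ge\kappa/\eta$.

**Lemma 2.1** *If $\Lambda<\infty$, then every Bregman projection $\Pi_K$ is $\Lambda$-Lipschitz.*

*Proof* Suppose that $a=\Pi_Kx\ne b=\Pi_Ky$. Put $e=b-a$ and $L=a+\mathbb Re$. By (2.3), $\langle e,Gx\rangle\le\langle e,Ga\rangle$ and $\langle e,Gy\rangle\ge\langle e,Gb\rangle$. By (2.5), $\Pi_Lx=a+se$ and $\Pi_Ly=a+te$ with $s\le0$ and $t\ge1$. Hence $\|a-b\|\le\|\Pi_Lx-\Pi_Ly\|\le\Lambda\|x-y\|$. □

The next definitions follow [1, 3]. Let $C$ be nonempty, closed and convex, and let $S_n:C\to C$ satisfy $F=\bigcap_n\operatorname{Fix}(S_n)\neq\emptyset$.

- $\{S_n\}$ is of *strongly quasinonexpansive type* if $D(p,S_nx)\le D(p,x)$ for all $n$, $p\in\operatorname{Fix}(S_n)$, and $x\in C$, and if $S_nx_n-x_n\to0$ for every bounded $\{x_n\}\subset C$ such that $D(p,x_n)-D(p,S_nx_n)\to0$ for some $p\in F$.
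- $\{S_n\}$ satisfies *condition* (Z) if $F$ contains the weak cluster points of every bounded $\{x_n\}\subset C$ with $S_nx_n-x_n\to0$.
- $f:C\to C$ is a *$\theta$-contraction with respect to $F$* if $\|f(x)-f(z)\|\le\theta\|x-z\|$ for $x\in C$ and $z\in F$. A sequence $\{f_n\}$ is *stable on $F$* if all $f_n$ agree on $F$.
- $\{\alpha_n\}\subset(0,1]$ is *admissible* if $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

For a sequence of strongly quasinonexpansive type, $\operatorname{Fix}(S_n)$ is the set of $p\in C$ with $D(p,S_nx)-D(p,x)\le0$ for all $x\in C$. This difference is continuous and affine in $p$, so $F$ is closed and convex.

**Lemma 2.2** *Let $K_n$ be closed convex sets such that $F=\bigcap_nK_n\ne\emptyset$ and $\sup_{x\in K_n}\operatorname{dist}(x,F)\to0$. Then $\{\Pi_{K_n}\}$ is of strongly quasinonexpansive type and satisfies* (Z).

*Proof* The first assertion follows from (2.4), (P3), and (K3). If $\Pi_{K_n}x_n-x_n\to0$, then $\operatorname{dist}(x_n,F)\to0$. Since $F$ is weakly closed, (Z) follows. □

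## 3 The critical constant of the viscosity approximation process

We say that *divergence occurs at $\theta$* if there is a $\theta$-contraction $f:E\to E$ with the following property. For every admissible $\{\alpha_n\}$ and every $x_1\in E$, there is a sequence $\{S_n\}$ of Bregman projections, of strongly quasinonexpansive type and satisfying (Z), such that the orbit (1.1) with $C=E$ and $f_n=f$ is bounded but not weakly convergent.

Our main result is the following.

**Theorem 3.1** *Let $\psi$ be a kernel on $E$ and $0\le\theta<1$.*

(i) *Suppose that $\theta<\theta_\psi$ or $\theta=0$. Let $\{S_n\}$ be a sequence of self-mappings of $C$ that is of strongly quasinonexpansive type and satisfies* (Z), *with common fixed point set $F$. Let $\{f_n\}$ be a sequence of $\theta$-contractions with respect to $F$ that is stable on $F$, and let $\{\alpha_n\}$ be admissible. Then $\Pi_F\circ f_1$ has a unique fixed point $w$, and every bounded orbit of (1.1) converges strongly to $w$. All orbits are bounded if $C$ is bounded or $\psi=\|\cdot\|^q/q$.*

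(ii) *Suppose that $\theta>\theta_\psi$. Then there are a line $L$, a $\theta$-contraction $f:E\to E$, distinct fixed points $w_0,w_1$ of $\Pi_L\circ f$, and $\varepsilon>0$ with the following property. For $C=E$, $S_n=\Pi_L$, $f_n=f$, and every admissible $\{\alpha_n\}\subset(0,\varepsilon]$, the orbit starting at $w_i$ converges to $w_i$ for $i=0,1$.*

(iii) *Suppose that $\theta>\theta_\psi$ and that, for every finite-dimensional subspace $Y$, the function $\psi|_Y$ is $C^2$ with positive definite Hessian on $Y\setminus\{0\}$. Then divergence occurs at $\theta$.*

In a Hilbert space with $\psi=\|\cdot\|^2/2$, we have $\theta_\psi=1$, and (i) is [1, Theorem 3.1]. We do not decide the endpoint $\theta=\theta_\psi$ when $0<\theta_\psi<1$, nor whether (iii) holds without a regularity assumption.

The proof rests on three lemmas. The first uses a variant of the subsequence technique of Maingé [13] and of [3]. It serves both for convergence and for the construction of divergent orbits.

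**Lemma 3.2** *Let $\{S_n\}$, $F$, and $\{\alpha_n\}$ be as in Theorem* 3.1(i), *and let $w\in F$. Let $\{x_n\}$ satisfy (1.1) for arbitrary mappings $f_n$, and assume that $\{x_n\}$ and $v_n=f_n(x_n)$ are bounded. Suppose that*

$$\limsup\,\langle x_n-w,Gv_n-Gx_n\rangle<0\tag{3.1}$$

*along every subsequence on which $S_nx_n-x_n\to0$, $\inf\|x_n-w\|>0$, and $x_n$ converges weakly to a point of $F$. Then $x_n\to w$.*

*Proof* Put $y_n=S_nx_n$ and $z_n=G^{-1}(\alpha_nGv_n+(1-\alpha_n)Gy_n)$. By (P1)–(P3), these sequences are bounded and $z_n-y_n\to0$. Set

$$V_n=D(w,x_n),\qquad\delta_n=V_n-D(w,y_n)\ge0,\qquad r_n=\langle z_n-w,Gv_n-Gy_n\rangle .$$

The sequence $\{r_n\}$ is bounded, and (2.4) and (2.2) give

$$V_{n+1}\le D(w,z_n)\le V_n-\delta_n+\alpha_nr_n.\tag{3.2}$$

Fix $\varepsilon>0$. We claim that there are $c>0$ and $N$ such that

$$n\ge N\ \text{ and }\ V_n\ge\varepsilon\quad\Longrightarrow\quad V_{n+1}\le V_n-c\alpha_n.\tag{3.3}$$

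Otherwise there are $n_1<n_2<\cdots$ with $V_{n_k}\ge\varepsilon$ and $V_{n_k+1}>V_{n_k}-\alpha_{n_k}/k$. By (3.2),

$$0\le\delta_{n_k}<\alpha_{n_k}(r_{n_k}+1/k).$$

Hence $\delta_{n_k}\to0$ and $\liminf_kr_{n_k}\ge0$.

Apply the hypotheses on $\{S_n\}$ to the sequence that equals $x_n$ at the indices $n_k$ and $w$ elsewhere. We obtain $y_{n_k}-x_{n_k}\to0$, and a further subsequence of $\{x_{n_k}\}$ converges weakly to a point of $F$. Also $\inf_k\|x_{n_k}-w\|>0$, since $V_{n_k}\ge\varepsilon$. By (P2), the difference between $r_{n_k}$ and the pairing in (3.1) tends to zero. This contradicts (3.1) and proves (3.3).

Since $\sum_n\alpha_n=\infty$, (3.3) shows that $V_m<\varepsilon$ for arbitrarily large $m$. Choose such an $m\ge N$ with $\alpha_nr_n\le\varepsilon$ for all $n\ge m$. By (3.2), (3.3), and induction, $V_n\le2\varepsilon$ for all $n\ge m$. Thus $V_n\to0$, and (K3) gives $x_n\to w$. □

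**Lemma 3.3** *If $\psi=\|\cdot\|^q/q$, then the orbits considered in Theorem* 3.1(i) *are bounded for every $\theta<1$.*

*Proof* Fix $w\in F$. We have

$$D(w,x)=(1-1/q)\|x\|^q+O(1+\|x\|^{q-1})$$

and $\|f_n(x)\|\le\theta\|x\|+\theta\|w\|+\|f_1(w)\|$. Hence there is $B$ such that $D(w,f_n(x))\le\max\{D(w,x),B\}$ for all $x\in C$ and all $n$.

The function $x^*\mapsto D(w,G^{-1}x^*)=\psi(w)+\psi^*(x^*)-\langle w,x^*\rangle$ is convex, where $\psi^*$ is the conjugate of $\psi$. Together with (2.4), this gives $D(w,x_{n+1})\le\max\{D(w,x_n),B\}$. Now apply (P3). □

**Lemma 3.4** *Let $0<\theta<1$, let $Y$ be a finite-dimensional subspace, and let $u,w,e,v\in Y$ with $\|e\|=\|v\|=1$. Suppose that $\psi|_Y$ is $C^2$ near $u$ and near $w$, and that its Hessian $\psi''$ satisfies*

$$\langle e,Gu\rangle=\langle e,Gw\rangle,\qquad\psi''(w)(e,e)<\theta\,\psi''(u)(e,v).\tag{3.4}$$

*Then divergence occurs at $\theta$.*

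*Proof* We first construct a segment of solutions. Put $w(t)=w+te$. Since $\psi''(u)(e,v)>0$, the equation $\langle e,G(u+sv)\rangle=\langle e,Gw(t)\rangle$ has a $C^1$ solution $s=s(t)$ near $0$, with $s(0)=0$ and $0\le s'(0)<\theta$. On a small interval about $0$, the curve $u(t)=u+s(t)v$ is therefore $\theta$-Lipschitz and satisfies

$$\langle e,Gu(t)-Gw(t)\rangle=0.\tag{3.5}$$

As $\theta<1$, we have $u(t)=w(t)$ for at most one $t$. After a small shift of the parameter, we may assume that $u(0)\neq w(0)$.

Choose $e^*\in E^*$ with $\|e^*\|=\langle e,e^*\rangle=1$, and set

$$h=u(0)-w(0)-\langle u(0)-w(0),e^*\rangle e\in Y.$$

Then $\langle h,e^*\rangle=0$. By (3.5) and strict monotonicity of $G$, we also have $\langle h,Gu(0)-Gw(0)\rangle>0$. Continuity, (3.5), and the $C^2$ assumption yield $c,B,r>0$ such that

$$\langle h,Gu(t)-Gx\rangle\ge c,\qquad|\langle e,Gu(t)-Gx\rangle|\le Bs\tag{3.6}$$

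whenever $x=w(t)+sh$ with $t,s\in[0,r]$. Decreasing $r$, we arrange that $Br<c$.

Let $\tau(x)$ be the point of $[0,r]$ nearest to $\langle x-w(0),e^*\rangle$, and define $f(x)=u(\tau(x))$. This is a $\theta$-contraction of $E$ with bounded range, and $f(w(t)+sh)=u(t)$ for $t\in[0,r]$.

Next, we show that a thin triangle over the segment attracts the process to its apex. For $0<\delta\le r$ and $i\in\{0,1\}$, let

$$p=w(ir)+\delta h,\qquad T=\operatorname{conv}\{w(0),w(r),p\}.$$

If $x=w(t)+sh\in T\setminus\{p\}$, then $0\le s<\delta$ and $\delta|ir-t|\le r(\delta-s)$. By (3.6),

$$\langle p-x,Gf(x)-Gx\rangle\ge c(\delta-s)-B\delta|ir-t|\ge(c-Br)(\delta-s)>0.\tag{3.7}$$

Run (1.1) with $C=E$, $f_n=f$, and $S_n=\Pi_T$, starting at any time and any point. The orbit is bounded by (P1). Since $T$ is compact, any subsequence of the kind in Lemma 3.2, with $p$ in place of $w$, converges strongly to a point of $T\setminus\{p\}$. Thus (3.7) gives (3.1), and the orbit converges to $p$.

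Finally, fix $\{\alpha_n\}$ and $x_1$. Let $T_k$ and $p_k$ correspond to $\delta=r/k$ and $i\equiv k\pmod2$. By the preceding paragraph, we can choose $1=n_1<n_2<\cdots$ recursively so that the choice

$$S_n=\Pi_{T_k}\qquad(n_k\le n<n_{k+1})$$

gives $\|x_{n_{k+1}}-p_k\|\le1/k$. Lemma 2.2 applies to $\{S_n\}$ with $F=[w(0),w(r)]$. The orbit is bounded by (P1), and both $w(0)$ and $w(r)$ are strong cluster points. □

*Proof of Theorem 3.1* (i) We interpret $\theta\Lambda$ as $0$ when $\theta=0$. By Lemma 2.1, $\Pi_F\circ f_1$ is a $\theta\Lambda$-contraction on $F$, so it has a unique fixed point $w$. Put $u=f_1(w)$, $v_n=f_n(x_n)$, and $e_n=x_n-w$. Stability gives

$$\|v_n-u\|\le\theta\|e_n\|.\tag{3.8}$$

We verify (3.1) along a subsequence on which $x_n\rightharpoonup z\in F$ and $\inf\|e_n\|>0$. Let $L_n=w+\mathbb Re_n$ and $a_n(t)=\langle e_n,G(w+te_n)\rangle$. By (2.1) and (K3),

$$\liminf\,(a_n(t)-a_n(s))>0\qquad\text{for fixed }s<t.\tag{3.9}$$

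Choose $\delta>0$ with $\rho=\delta+\theta\Lambda<1$. Since $w=\Pi_Fu$,

$$\langle e_n,Gu\rangle-a_n(0)\to\langle z-w,Gu-Gw\rangle\le0.$$

By (3.9), eventually $\langle e_n,Gu\rangle\le a_n(\delta)$. By (2.5), this means that $\Pi_{L_n}u=w+s_ne_n$ with $s_n\le\delta$. From (3.8) and the definition of $\Lambda$, we get $\Pi_{L_n}v_n=w+t_ne_n$ with $t_n\le s_n+\theta\Lambda\le\rho$. Therefore

$$\langle e_n,Gv_n-Gx_n\rangle=a_n(t_n)-a_n(1)\le a_n(\rho)-a_n(1).$$

Now (3.9) gives (3.1). Lemmas 3.2 and 3.3 complete the proof of (i).

(ii) Since $\theta\Lambda>1$, there are a line $L$ and points $u_0,u_1$ such that $w_i=\Pi_Lu_i$ satisfy

$$\|u_1-u_0\|<\theta\|w_1-w_0\|.\tag{3.10}$$

Choose $e^*\in E^*$ with $\langle w_1-w_0,e^*\rangle=1$ and $\|e^*\|=1/\|w_1-w_0\|$. Let $\chi$ be $0$ on $(-\infty,\delta]$, $1$ on $[1-\delta,\infty)$, and affine in between. For small $\delta>0$, the mapping

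$$f(x)=u_0+\chi(\langle x-w_0,e^*\rangle)(u_1-u_0)$$

is a $\theta$-contraction that equals $u_i$ near $w_i$.

The points $w_i(\alpha)=G^{-1}(\alpha Gu_i+(1-\alpha)Gw_i)$ satisfy $\Pi_Lw_i(\alpha)=w_i$ by (2.5), and they tend to $w_i$ as $\alpha\to0$. Choose $\varepsilon>0$ such that $f(w_i(\alpha))=u_i$ for $0\le\alpha\le\varepsilon$. If $x_1=w_i$, then induction gives $x_{n+1}=w_i(\alpha_n)\to w_i$.

(iii) Start from (3.10). The number $t$ in (2.5) depends continuously on $(w,x)$, and $\dim E\ge2$. After small translations of $L$ and of $[u_0,u_1]$, we may therefore assume that both miss the origin.

Write $L=w_0+\mathbb Re$ with $\|e\|=1$. Put $v=(u_1-u_0)/\|u_1-u_0\|$ and $Y=\operatorname{span}\{w_0,e,u_0,u_1\}$, and define $t(s)$ by

$$\Pi_L(u_0+sv)=w_0+t(s)e\qquad(0\le s\le\|u_1-u_0\|).$$

By (2.5) and the implicit function theorem, $t$ is $C^1$, and

$$t'(s)=\frac{\psi''(u)(e,v)}{\psi''(w)(e,e)},\qquad\text{where }u=u_0+sv,\ w=\Pi_Lu.$$

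By (3.10) and the mean value theorem, $\theta|t'(s)|>1$ for some $s$. Replacing $v$ by $-v$ if necessary, we obtain (3.4), and Lemma 3.4 applies. □

## 4 Application to the geometry of Banach spaces

Let $d(E)$ be the infimum of the numbers $d$ for which some inner product norm $|\cdot|$ satisfies $|x|\le\|x\|\le d|x|$ on $E$. Thus $d(E)=\infty$ exactly when $E$ is not isomorphic to a Hilbert space. The next theorem limits what any choice of kernel can achieve.

**Theorem 4.1** *The following hold.*

(i) *If $\theta_\psi>0$, then $E$ has an equivalent inner product $M$ whose kernel $\psi_0(x)=M(x,x)/2$ satisfies $\theta_{\psi_0}\ge\theta_\psi$.*

(ii) *With the supremum taken over all kernels on $E$,*
$$\frac1{d(E)}\le\sup_\psi\theta_\psi\le\frac2{d(E)}.$$

(iii) *$\theta_\psi=1$ if and only if $E$ is a Hilbert space and $\psi-c\|\cdot\|^2/2$ is affine for some $c>0$.*

For the kernels in (iii), the process (1.1) is exactly that of [1].

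The qualitative fact that $\Lambda<\infty$ forces $d(E)<\infty$ can also be deduced from Lemma 2.1 and the theorems of Lindenstrauss [14] on Lipschitz retractions and of Lindenstrauss and Tzafriri [15] on complemented subspaces. We argue directly, using a cone condition that is preserved by convolution. Conditions of this kind occur in the theory of $\delta$-monotone mappings [16].

For $\lambda\ge1$, call a nonzero positive semidefinite symmetric bilinear form $M$ on a subspace $Y$ a *$\lambda$-form* if

$$|M(e,v)|\,\|e\|\le\lambda M(e,e)\|v\|\qquad(e,v\in Y).\tag{4.1}$$

**Lemma 4.2** (a) *Every $\lambda$-form $M$ is positive definite. If $M(a,a)=M(b,b)=1$, then $\|a\|\le2\lambda\|b\|$, and $\|a\|=\|b\|$ when $\lambda=1$.*

(b) *If every nonzero finite-dimensional subspace of $E$ carries a $\lambda$-form, then so does $E$, and $d(E)\le2\lambda$.*

*Proof* (a) Suppose that $M(k,k)=0$ with $k\neq0$. Then $M(k,\cdot)=0$. Replacing $e$ by $e+sk$ in (4.1) and letting $s\to\infty$ gives $M=0$, a contradiction.

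For $e=a\pm b$ we have $|M(e,b)|=M(e,e)/2$. Hence (4.1) gives $\|a\pm b\|\le2\lambda\|b\|$, and so $\|a\|\le2\lambda\|b\|$.

Let $\lambda=1$. Join $a$ to $b$ by an arc of an $M$-unit circle of angle at most $\pi$, and divide it into $m\ge3$ equal parts. Applying (4.1) to consecutive points gives $\cos^m(\pi/m)\|a\|\le\|b\|$. Let $m\to\infty$, and then interchange $a$ and $b$.

(b) Fix a unit vector $e_0$. On each finite-dimensional $Y\ni e_0$, choose a $\lambda$-form $M_Y$ with $M_Y(e_0,e_0)=1$. By (a), $|M_Y(x,y)|\le4\lambda^2\|x\|\|y\|$. Take the pointwise limit along an ultrafilter refining the order filter on these subspaces. It is a $\lambda$-form on $E$, and (a) gives $d(E)\le2\lambda$. □

*Proof of Theorem 4.1* Suppose that $\Lambda<\infty$. Let $x\in E$, $e\ne0$, $\Lambda\|h\|\le\|e\|$, and $s>0$, and put $L=x+\mathbb Re$. Since $\Pi_L$ fixes $x+se$, we have $\Pi_L(x+se+sh)=x+te$ with $|t-s|\le s$. Thus $t\ge0$, and (2.5) gives

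$$\langle e,G(x+s(e+h))-Gx\rangle\ge0.\tag{4.2}$$

Let $Y\ne\{0\}$ be a finite-dimensional subspace, and let $\varphi$ be the convolution of $\psi|_Y$ with a smooth, compactly supported probability density on $Y$. Then $\varphi$ is smooth and strictly convex, and its gradient satisfies (4.2) for $x,e,h\in Y$. Dividing by $s$ and letting $s\to0$ gives $\varphi''(x)(e,e+h)\ge0$. The choice $h=\pm\|e\|v/(\Lambda\|v\|)$ shows that each $\varphi''(x)$ is either zero or a $\Lambda$-form. By strict convexity, it is nonzero for some $x$.

Lemma 4.2 now gives an equivalent inner product $M$ on $E$ that is a $\Lambda$-form, and $d(E)\le2\Lambda$. This proves the upper bound in (ii).

For any equivalent inner product $M$, the kernel $\psi_0(x)=M(x,x)/2$ satisfies

$$\Pi_Lx-\Pi_Ly=\frac{M(e,x-y)}{M(e,e)}\,e\qquad(L=w+\mathbb Re).$$

Hence $1/\theta_{\psi_0}$ is the least $\lambda$ in (4.1), which proves (i). If the norm of $M$ satisfies $|x|\le\|x\|\le d|x|$, then the Cauchy–Schwarz inequality gives (4.1) with $\lambda=d$. This proves the lower bound in (ii).

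The "if" part of (iii) is clear. Conversely, let $\Lambda=1$. By Lemma 4.2(a), $E$ is a Hilbert space, and each of the functions $\varphi$ above satisfies $\partial_i\partial_j\varphi=c(x)\delta_{ij}$ in orthonormal coordinates. If $\dim Y\ge2$ and $j\neq i$, then

$$\partial_ic=\partial_i\partial_j\partial_j\varphi=\partial_j(\partial_i\partial_j\varphi)=0.$$

Thus $\varphi$ lies in the finite-dimensional space spanned by $\|\cdot\|^2$ and the affine functions on $Y$. Shrinking the support of the density to $\{0\}$ shows that $\psi|_Y$ lies in this space too. Comparing nested subspaces, we see that the coefficient of $\|\cdot\|^2$ does not depend on $Y$. It is positive by strict convexity. □

Above $2/d(E)$, divergence needs much less regularity than in Theorem 3.1(iii).

**Corollary 4.3** *Suppose that every finite-dimensional subspace $Y$ has a nonempty relatively open subset on which $\psi|_Y$ is $C^2$. Then divergence occurs at every $\theta$ with $2/d(E)<\theta<1$. In particular, it occurs at every $\theta\in(0,1)$ if $E$ is not isomorphic to a Hilbert space.*

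*Proof* The gradient of $\psi|_Y$ is continuous and injective, so it maps the given open set onto an open set. By Sard's theorem, the Hessian is positive definite at some point $w_Y$ of the given set. Since $d(E)>2/\theta$, Lemma 4.2(b) shows that one of these Hessians is not a $(1/\theta)$-form. For that $Y$, condition (3.4) holds with $u=w=w_Y$ and suitable unit vectors $e,v$. Apply Lemma 3.4. □

## 5 Divergence in $\ell^p$ with a unique solution

The counterexamples above have more than one solution. We end with an example in which the solution is unique, $S_n$ does not depend on $n$, and the data do not depend on the step sizes. Its mechanism is cyclic negative feedback among three variables, familiar from the repressilator [17].

**Example 5.1** Let $E=\ell^p$ and $\psi=\|\cdot\|^q/q$, where $p,q\in(1,\infty)$ and $(p,q)\ne(2,2)$. For every $\theta\in(0,1)$, there are an affine plane $F$ and an affine $\theta$-contraction $f:E\to E$ such that:

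(i) $\Pi_F\circ f$ has exactly one fixed point;

(ii) for every admissible $\{\alpha_n\}$ and every $x_1$ outside a fixed closed subspace of codimension two, the orbit (1.1) with $C=E$, $S_n=\Pi_F$, and $f_n=f$ is bounded but not weakly convergent.

*Proof* Write $x=(x^0,x^1,\dots)$ and $\hat x=(x^1,x^2,x^3)$. For $x\ne0$,

$$Gx=\|x\|^{q-p}\bigl(j(x^i)\bigr)_{i\ge0},\qquad j(t)=|t|^{p-1}\operatorname{sgn}t.$$

In Euclidean $\mathbb R^3$, let $\mathbf 1=(1,1,1)$, let $Q$ be the orthogonal projection onto $P=\mathbf 1^\perp$, and let $R(h^1,h^2,h^3)=-(h^2,h^3,h^1)$. The mapping $R$ preserves the $p$-norm, commutes with $Q$, and rotates $P$ through $60^\circ$.

For $b>0$, put

$$m(b)=(p-1)b^{p-2}(1+3b^p)^{(q-p)/p}.$$

If $p\ne2$, then $m(b)$ tends to $0$ or $\infty$ as $b\to0$. If $p=2\ne q$, it does so as $b\to\infty$. Hence we can choose $a,c>0$ with $\kappa=\theta m(c)/m(a)\ge4$. Define

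$$F=\{(1,\ a\mathbf 1+h,\ 0,0,\dots):h\in P\},\qquad w=(1,a,a,a,0,\dots),$$

$$f(x)=\bigl(1,\ c\mathbf 1+\theta R(\hat x-a\mathbf 1),\ 0,0,\dots\bigr).$$

Then $f$ is an affine $\theta$-contraction. Put $\xi(x)=Q\,\widehat{Gx}$. By (2.3), a point $z\in F$ equals $\Pi_Fx$ if and only if $\xi(z)=\xi(x)$. Consequently

$$\xi(x_{n+1})=(1-\alpha_n)\xi(x_n)+\alpha_n\xi(f(x_n)).\tag{5.1}$$

The three lines $h^i=h^k$ divide $P\setminus\{0\}$ into six open rays and six open sectors of angle $60^\circ$, which we call cells. A cell is determined by the signs of the differences $h^i-h^k$. Since $j$ is strictly increasing, $\xi(x)$ and $Q\hat x$ either both vanish or lie in the same cell. Also $Q\widehat{f(x)}=\theta RQ\hat x$. Hence, for every cell $\Gamma$,

$$\xi(x)\in\Gamma\quad\Longrightarrow\quad\xi(f(x))\in R\Gamma.\tag{5.2}$$

We first prove (i). A fixed point $z$ of $\Pi_F\circ f$ lies in $F$ and satisfies $\xi(z)=\xi(f(z))$. Since $\Gamma\cap R\Gamma=\emptyset$, (5.2) forces $\xi(z)=0$, that is, $z=w$. Conversely, $\xi(w)=\xi(f(w))=0$, so $w$ is a fixed point.

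For (ii), let $Q\hat x_1\ne0$. Each set $\Gamma\cup R\Gamma$ lies in an open half-plane bounded by a line through $0$. Thus (5.1) and (5.2) give $\xi(x_n)\neq0$ for every $n$.

The orbit is bounded by Lemma 3.3. For $n\ge2$, the point $x_n$ is supported on the first four coordinates, so weak convergence would imply strong convergence. Suppose that $x_n\to z$. Since $x_{n+1}-\Pi_Fx_n\to0$, we have $z\in F$. By (5.1),

$$\xi(x_{n+1})-\xi(x_n)=\alpha_n\bigl(\xi(f(z))-\xi(z)+o(1)\bigr).$$

As $\sum_n\alpha_n=\infty$, it follows that $\xi(f(z))=\xi(z)$, and so $z=w$.

The mean value theorem, applied to the differences $j(x^i)-j(x^k)$, shows that

$$\xi(x)=m(b)Q\hat x+o(|Q\hat x|)\qquad\text{as }x\to(1,b,b,b,0,\dots).$$

Using this with $b=a$ and $b=c$, we obtain $\xi(f(x))=\kappa R\xi(x)+o(|\xi(x)|)$ as $x\to w$. Since $Rh\cdot h=|h|^2/2$ on $P$ and $\kappa\ge4$, we have $\xi(f(x))\cdot\xi(x)\ge|\xi(x)|^2$ near $w$. By (5.1),

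$$\xi(x_{n+1})\cdot\xi(x_n)\ge|\xi(x_n)|^2$$

for all large $n$. The positive numbers $|\xi(x_n)|$ are therefore eventually nondecreasing, which contradicts $\xi(x_n)\to\xi(w)=0$. □

**Remark 5.2** The construction uses only four coordinates, so it also works in the $N$-dimensional space $\ell^p_N$ for $N\ge4$. With the same $F$, the Halpern process converges for every constant anchor by Theorem 3.1(i). Thus the passage from Halpern convergence to viscosity convergence in [7, 8] fails here for every positive contraction constant.
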